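# Guarantees for joint support recovery with fewer than 2K measurements per vector via different measurement matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless support recovery for $L$ vectors in $\mathbb R^n$ that all have the same support of size $K$. Each vector is measured by its own matrix with $m<2K\le n$ rows, and recovery must succeed for all supports and all nonzero values. Gaussian matrices then fail for every $L$. We show that designed matrices succeed with $L=O((K/m)^2\log(en/K))$, using a polynomial-time decoder in exact arithmetic. For $m\le K/8$, every choice of matrices needs $L=\Omega(\min\{n/m,\ (K/m)^2\log(n/m)/\log(K/m)\})$. For a fixed ratio $m/K\in(0,1)$, the optimal order is $\log(n/K)$. For fixed $K$, even $m=2K-1$ forces $L=\Omega(\log n/\log\log n)$. Simultaneous orthogonal matching pursuit cannot attain these savings: for $K\ge2$, if its first choice is correct for all common supports of size at most $K$, then $(m+1)L\ge n-1$.

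**Keywords:** Compressed sensing; Multiple measurement vectors; Simultaneous orthogonal matching pursuit; Cover-free families

## 1. Introduction

In the multiple measurement vectors (MMV) problem with different measurement matrices, one seeks the joint support $\Gamma$, with $|\Gamma|=K$, of sparse vectors $\mathbf x_1,\dots,\mathbf x_L$ from

$$\mathbf y_\ell=\mathbf A_\ell\mathbf x_\ell,\qquad \mathbf A_\ell\in\mathbb R^{m\times n},\quad \ell\in\Pi:=\{1,\dots,L\}. \tag{1}$$

We call each $\ell$ a channel. One channel with $2K$ rows is enough. The purpose of further channels is to make do with fewer rows in each.

When the matrices are identical, the gain depends on the rank of the signals and disappears in the worst case [1, 2]. When they are different, gains are known under probabilistic assumptions. Baron et al. [3] showed that one measurement per channel reveals the support of random signals as $L\to\infty$. Heckel and Bölcskei [4] proved that diversity of the matrices helps for sub-Gaussian signals. The closest result to ours is due to Ramesh et al. [5]. They take Gaussian matrices with $C\log n\le m<K/2$ and a fixed signal ensemble whose nonzero entries have comparable magnitudes. In that setting, $\Theta((K/m)^2\log n)$ channels are necessary and sufficient for recovery with constant probability.

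Li, Ma and Fu [6] gave a guarantee that does not depend on the signal values. Simultaneous orthogonal matching pursuit (SOMP) [7] finds $\Gamma$ in $K$ iterations if each $\mathbf A_\ell$ has restricted isometry constant

$$\delta_{K+1}<\frac1{\sqrt{LK+1}}. \tag{2}$$

This condition becomes more demanding as $L$ grows. We therefore ask: *can different matrices make a value-independent guarantee improve with $L$, and how many channels does each choice of $m$ require?*

Some restriction is needed, because otherwise one channel could carry the whole signal. As in [5], we require every $\mathbf x_\ell$ to have support $\Gamma$. We assume nothing about magnitudes, signs, rank or distribution. Let $L^*$ be the least number of channels for which some matrices always determine $\Gamma$. Put

$$\kappa:=K/m,\qquad \nu:=n/m .$$

For $m\le K/8$ and $n\ge2K$, we prove that

$$c\,\min\Big\{\nu,\ \frac{\kappa^2\ln\nu}{\ln\kappa}\Big\}\le L^*\le C\min\Big\{\nu,\ \kappa^2\ln\frac{en}{K},\ \Big(\frac{\kappa\ln\nu}{\ln\kappa}\Big)^2\Big\}. \tag{3}$$

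We also give bounds for all other $m<2K$. They determine $L^*$ up to logarithmic factors throughout, and up to constants in two regimes (Corollary 2).

For $m=1$ the problem reduces to one about cover-free families [8–11], which also govern universal support recovery from one-bit measurements [12]. Inequality (3) says that giving each channel $m$ rows has the effect of dividing both $n$ and $K$ by $m$ in the classical bounds.

Kowalski and Pajak [13] proved a lower bound $\Omega(\min\{\nu,\kappa^2\})$ for group tests that become uninformative once they contain more than $m$ active items. That argument does not apply here, because a real matrix can reveal an index however many other indices are active. Our main tool for arbitrary matrices is a simultaneous spanning lemma (Lemma 2).

Section 2 defines the problem and the decoder. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs.

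We use the following notation. Let $\Omega:=\{1,\dots,n\}$. The $i$th column of $\mathbf A_\ell$ is $\mathbf a_{\ell,i}$, and $V_\ell(T):=\operatorname{span}\{\mathbf a_{\ell,i}:i\in T\}$, with $V_\ell(\emptyset)=\{\mathbf 0\}$. The $i$th entry of $\mathbf x$ is $\mathbf x(i)$, its restriction to $T$ is $\mathbf x_T$, and a prime on a matrix or an explicit row denotes the transpose. The letters $c$ and $C$ in displayed bounds are positive absolute constants. Throughout, $1\le m<2K\le n$.

## 2. Problem formulation

A signal ensemble $\{\mathbf x_\ell\}_{\ell\in\Pi}$ has *common support* $\Gamma$ if $\operatorname{supp}(\mathbf x_\ell)=\Gamma$ for every $\ell$.

**Definition 1.** A matrix ensemble $\{\mathbf A_\ell\}_{\ell\in\Pi}$ is *$K$-identifying* if any two signal ensembles with common supports of size $K$ and equal observations (1) have the same support. We write $L^*=L^*(n,K,m)$ for the least $L$ for which such an ensemble exists.

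The first iteration of SOMP, in the form studied in [6], selects

$$i^1\in\arg\max_{i\in\Omega}\sum_{\ell\in\Pi}|\langle\mathbf a_{\ell,i},\mathbf y_\ell\rangle|. \tag{4}$$

Ties may be broken by any rule that depends only on the matrices and the observations.

Our matrices combine hashing with Vandermonde blocks, a familiar device in single-vector compressed sensing (see, e.g., [14]). Let $\beta:=\lceil m/2\rceil$. Given maps $h_1,\dots,h_d:\Omega\to\{1,\dots,q\}$, create $L=dq$ channels $\ell=(r,b)$, and set

$$S_\ell:=\{i:h_r(i)=b\},\qquad \mathbf a_{\ell,i}:=\begin{cases}(1,i,\dots,i^{m-1})',& i\in S_\ell,\\ \mathbf 0,& i\notin S_\ell.\end{cases} \tag{5}$$

Any $m$ or fewer nonzero columns of $\mathbf A_\ell$ are linearly independent.

**Algorithm 1** (Voting decoder).

**Input:** $\{\mathbf y_\ell\}_{\ell\in\Pi}$ and $h_1,\dots,h_d$.

- *Local step:* If $\mathbf y_\ell=\mathbf A_\ell\mathbf u$ for some $(\beta-1)$-sparse $\mathbf u$ supported in $S_\ell$, let $\Lambda_\ell=\operatorname{supp}(\mathbf u)$. Otherwise let $\Lambda_\ell=S_\ell$.
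- *Merge step:* Let $\Lambda$ consist of the indices that lie in more than $d/2$ of the sets $\Lambda_\ell$.

**Output:** $\Lambda$.

Since $2(\beta-1)\le m$, the vector $\mathbf u$ is unique when it exists. Prony's method recovers a $(\beta-1)$-sparse vector from $2(\beta-1)$ consecutive power sums by solving linear systems and evaluating a polynomial at the nodes [15, Chapter 2]. Its output can be checked against $\mathbf y_\ell$. Hence Algorithm 1 uses polynomially many exact arithmetic operations.

## 3. Analysis of the number of channels

### 3.1. Preliminary

Call an index $i\in U$ *exposed in $U$* if $\mathbf a_{\ell,i}\notin V_\ell(U\setminus\{i\})$ for at least one $\ell$.

**Lemma 1.** *Two distinct $K$-sets are the common supports of signal ensembles with equal observations if and only if no index of their symmetric difference is exposed in their union. In particular, the matrices are not $K$-identifying if there is a set $U$ such that either*

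(a) *$K<|U|\le2K$ and at most $2K-|U|$ indices are exposed in $U$; or*

(b) *$|U|\le K+1$ and two indices of $U$ are not exposed in $U$.*

The proof is in Section 5.1.

**Remark 1.** Suppose that every $m$ columns of each $\mathbf A_\ell$ are independent. Then no index is exposed in any set of size $2K$. Thus matrices drawn from distributions with densities are almost surely not $K$-identifying, whatever $L$ is. This is consistent with [3–5], where the signals do not depend on the matrices.

The next lemma says that one small set spans many columns in several channels at once. When $t$ exceeds $m$ by a fixed factor, the loss per channel does not depend on $m$.

**Lemma 2.** *Let $E\subseteq\Omega$ be nonempty, let $S\subseteq\Pi$, and let $t\ge m$ be an integer. There is $T\subseteq E$ with $|T|\le t$ such that*

$$\big|\{i\in E:\mathbf a_{\ell,i}\in V_\ell(T)\text{ for all }\ell\in S\}\big|\ \ge\ |E|\Big(\frac{t-m+1}{2(t+1)}\Big)^{|S|}. \tag{6}$$

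The proof is in Section 5.2.

**Lemma 3.** *Fix a channel $\ell$, a set $E\subseteq\Omega$, an integer $s\ge1$ and a real $\alpha\ge5$. Let $r=\dim V_\ell(E)$. Suppose that each subspace of $V_\ell(E)$ of codimension $c$ contains $\mathbf a_{\ell,i}$ for at most $(1+c/s)^{-\alpha}|E|$ indices $i\in E$. Let $r+s/2\le u\le|E|$, and draw $i_1,\dots,i_u$ from $E$ uniformly without replacement. Then*

$$\Pr\big[\mathbf a_{\ell,i_u}\notin V_\ell(\{i_1,\dots,i_{u-1}\})\big]\le16\cdot2^{-\alpha/8}.$$

The proof is in Section 5.3.

### 3.2. A sufficient condition

**Theorem 1.** *For all $1\le m<2K\le n$,*

$$L^*\le\min\Big\{\lceil\nu\rceil,\ \ \lceil240\kappa\rceil\,\Big\lceil24\kappa\ln\frac{en}K\Big\rceil,\ \ \Big(\frac{64\,\kappa\ln(4\nu)}{\ln(4\kappa)}\Big)^2\Big\}. \tag{7}$$

*The last two bounds are achieved by matrices of the form (5), for which Algorithm 1 recovers every common support of size at most $K$. The second bound is achieved by uniformly random maps $h_r$ with probability at least $1-(en/K)^{-K}$, and the third by explicit maps.*

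The proof is in Section 5.4.

**Remark 2.** The second bound has the order found in [5]. Here one matrix ensemble works for all signals, with no bound on the dynamic range and no condition $m\ge C\log n$. On the other hand, [5] allows noise and we do not. The proof also shows that Algorithm 1 still finds the union of the supports, provided that it has size at most $K$ and each of its indices has a zero entry in at most $d/4$ channels.

**Corollary 1.** *Let $1\le s\le K$. With $K+s$ rows per channel and $O((K/s)^2\ln(en/K))$ channels, one can recover the vectors $\mathbf x_\ell$ themselves for every ensemble with a common support of size $K$. With at most $K$ rows per channel this is impossible for every $L$.*

*Proof.* Take the matrices of Theorem 1 with $s$ rows, and append a $K\times n$ Vandermonde matrix to each. The first $s$ rows determine $\Gamma$, and the appended rows then determine the values.

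Conversely, recovery of the values forces every $K$ columns of each $\mathbf A_\ell$ to be independent. So each matrix has at least $K$ rows, and Remark 1 excludes exactly $K$ rows. ∎

### 3.3. Necessary conditions

The following bounds hold for all real matrices and all decoders.

**Theorem 2.** *If $m<K$, then*

$$L^*\ge\frac{\ln(n/K)}{\ln\big(2K/(K-m)\big)}. \tag{8}$$

*If $m\le K/8$, then also*

$$L^*\ge\min\Big\{\frac{\nu}{24},\ \frac{\kappa^2\ln\nu}{256\ln\kappa}\Big\}. \tag{9}$$

**Theorem 3.** *Let $m<2K$ and $\rho:=2K/(2K-m)$. Every $K$-identifying ensemble satisfies*

$$\ln\frac n{2K}<8L\,(\ln\rho)\,\log_2(32\rho L). \tag{10}$$

The proofs are in Sections 5.5 and 5.6. Comparing (7) with (8)–(10) gives (3) and the following.

**Corollary 2.** *Let $n\ge2K$, and fix $\varepsilon\in(0,1/2)$ and $B\ge1$.*

(a) *If $\varepsilon K\le m\le(1-\varepsilon)K$, then $L^*=\Theta_\varepsilon(\ln(n/K))$.*

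(b) *If $m\le K/8$ and $\nu\le\kappa^B$, then $L^*=\Theta_B(\min\{\nu,\kappa^2\})$.*

(c) *If $m\le K/8$, the two sides of (3) differ by a factor $O(\ln\kappa)$.*

(d) *If $K/8\le m<2K$, then*

$$\frac{c\,\ln(n/(2K))}{\ln(2\rho)\,\ln\big(2\rho\ln(en/K)\big)}\le L^*\le C\ln\frac{en}K,\qquad\text{where }\rho\le2K .$$

For (d), insert the upper bound for $L^*$ into the last logarithm in (10). In particular, for fixed $K$, removing a single row from $m=2K$ raises $L^*$ from $1$ to $\Omega(\ln n/\ln\ln n)$.

**Remark 3.** Let $t(r,n)$ be the least number of rows of a binary matrix with $n$ columns in which no column is covered by the union of $r$ others. For $m=1$, only the zero pattern decides whether an index is exposed. Lemma 1 therefore gives, for $K\ge3$,

$$t\big(\lfloor(K-1)/2\rfloor,\,n-1\big)\le L^*(n,K,1)\le t(2K-1,n).$$

For the first inequality, note that by Lemma 1(b) at most one column is covered by $\lfloor(K-1)/2\rfloor$ others, and delete that column. Thus, at $m=1$, the factor in Corollary 2(c) is the classical gap for cover-free families [9–11]. To our knowledge this gap is still open.

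### 3.4. A limitation of SOMP

**Theorem 4.** *Let $K\ge2$ and $m<2K$. Suppose that, for every signal ensemble with a common support $\Gamma$ satisfying $1\le|\Gamma|\le K$, the index selected in (4) belongs to $\Gamma$. Then*

$$(m+1)L\ge n-1. \tag{11}$$

The proof is in Section 5.7.

**Remark 4.** Take $m=K\ge2$. Whatever the matrices, SOMP needs at least $(n-1)/(K+1)$ channels to handle all common supports of size at most $K$ without a wrong selection. Algorithm 1 recovers the same supports with $O(\ln(en/K))$ channels. So no refinement of (2) can give SOMP substantial compression on this class with fewer than $2K$ rows per channel. The same proof applies when the terms in (4) are raised to any finite power $p\ge1$.

## 4. Conclusion

For noiseless signals with a common support, different measurement matrices do improve value-independent guarantees. Any number $m\ge1$ of rows per channel is enough, given $O((K/m)^2\log(en/K))$ channels, and the quadratic dependence on $K/m$ is necessary until one measures a constant fraction of all coordinates. The gain is not available to matrices in general position, nor to SOMP in the sense of Theorem 4.

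The logarithmic gaps in Corollary 2(c) and (d) remain. We have not studied noise, for which the Vandermonde blocks would have to be replaced by well-conditioned ones.

## 5. Proofs

### 5.1. Proof of Lemma 1

Let $\Gamma\ne\tilde\Gamma$ be $K$-sets, with union $U$ and symmetric difference $D$. If the observations agree, then $\mathbf x_\ell-\tilde{\mathbf x}_\ell$ is a null vector of $\mathbf A_\ell$ that is supported in $U$ and nonzero on all of $D$. Hence no index of $D$ is exposed.

Conversely, suppose that no index of $D$ is exposed, and fix $\ell$. For each $i\in D$, the functional $\mathbf v\mapsto\mathbf v(i)$ is nonzero on the space of null vectors of $\mathbf A_\ell$ supported in $U$. A real vector space is not a finite union of proper subspaces, so one such $\mathbf v$ is nonzero on all of $D$.

Set $\mathbf x_\ell=\mathbf v$ on $\Gamma\setminus\tilde\Gamma$ and $\tilde{\mathbf x}_\ell=-\mathbf v$ on $\tilde\Gamma\setminus\Gamma$. On $\Gamma\cap\tilde\Gamma$, choose nonzero entries with $\mathbf x_\ell(i)-\tilde{\mathbf x}_\ell(i)=\mathbf v(i)$, and set all remaining entries to zero. Then $\mathbf A_\ell\mathbf x_\ell=\mathbf A_\ell\tilde{\mathbf x}_\ell$.

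In case (a), write $|U|=K+j$. At least $2j$ indices are not exposed. Take two disjoint $j$-sets of them, and add the other $K-j$ indices of $U$ to each. This gives $\Gamma$ and $\tilde\Gamma$.

In case (b), enlarge $U$ to size $K+1$. The two indices remain unexposed, so (a) applies. ∎

### 5.2. Proof of Lemma 2

We build $T$ in $t$ rounds, starting from $T=\emptyset$. Let $\tau$ be the number of rounds remaining. We maintain a pool $P$, initially $E$, and a set of *open* channels, initially $S$. For the current $T$ and $P$, put

$$F_\ell:=\{i:\mathbf a_{\ell,i}\in V_\ell(T)\},\qquad p_\ell:=\frac{|P\cap F_\ell|}{|P|}.$$

For each open channel, put

$$s_\ell:=\tau-m+\dim V_\ell(T),\qquad w_\ell:=\frac{s_\ell+1}{2(\tau+1)}.$$

We keep two invariants: $P\subseteq F_\ell$ for every closed channel, and $s_\ell\ge0$ for every open channel. Define the potential

$$\Psi:=|P|\prod_{\ell\text{ open}}w_\ell .$$

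Initially $\Psi$ equals the right-hand side of (6).

If an open channel has $p_\ell\ge w_\ell$, we may *close* it and replace $P$ by $P\cap F_\ell$. This does not decrease $\Psi$. A round with $\tau\ge1$ consists of three steps, and the fractions $p_\ell$ are updated whenever $P$ changes.

*Step 1.* Visit the open channels with $s_\ell=0$ one at a time. If $p_\ell\ge w_\ell$, close the channel. Otherwise replace $P$ by $P\setminus F_\ell$. Here $w_\ell=1/(2(\tau+1))$, so this deletion keeps at least a fraction $\tau/(\tau+1)$ of the pool.

*Step 2.* As long as some open channel has $s_\ell\ge1$ and $p_\ell\ge w_\ell$, close it.

*Step 3.* Add an index $j\in P$ to $T$, and decrease $\tau$ by one. The index may already belong to $T$.

Every operation leaves $P$ nonempty. In Step 3, $s_\ell$ decreases by one if $j\in F_\ell$, and is unchanged otherwise. We show that $j$ can be chosen so that $\Psi$ does not decrease over the round.

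Consider an open channel that has $s_\ell=0$ at the start of Step 3. By Step 1, $P\cap F_\ell=\emptyset$. So $s_\ell$ stays zero, and $w_\ell$ is multiplied by $(\tau+1)/\tau$. This pays for the deletion made for that channel in Step 1.

Now consider an open channel with $s_\ell\ge1$. By Step 2,

$$p_\ell<w_\ell\le\frac{s_\ell}{\tau+1}.$$

If $j$ is uniform in $P$, the expected change of $\ln w_\ell$ is

$$\ln\Big(1+\frac1\tau\Big)-p_\ell\ln\Big(1+\frac1{s_\ell}\Big)\ \ge\ \frac1{\tau+1}-\frac{p_\ell}{s_\ell}\ \ge\ 0 .$$

Summing over these channels, we find a $j$ for which the product of their weights does not decrease. With this $j$, both invariants hold and $\Psi$ does not decrease over the round.

At the end $\tau=0$. For an open channel, $s_\ell\ge0$ then gives $V_\ell(T)=\mathbb R^m$ and $w_\ell=1/2$. Hence $P\subseteq F_\ell$ for every $\ell\in S$, and $|P|\ge\Psi$. This proves (6). ∎

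### 5.3. Proof of Lemma 3

Let $c_j$ be the codimension of $V_\ell(\{i_1,\dots,i_j\})$ in $V_\ell(E)$, so that $c_0=r$. Call draw $j+1$ a *stall* if $c_{j+1}=c_j$. All earlier draws already lie in the current span, so removing them from $E$ does not raise the chance of a stall. Given the past, a stall therefore has probability at most $p(c_j)$, where $p(c):=(1+c/s)^{-\alpha}$.

Let $f_j$ count the stalls among the first $j$ draws that occur at codimension greater than $s$. The expected number of stalls at codimension $c\ge1$ is at most $p(c)/(1-p(c))$. Hence

$$\mathbb E f_j\le2\sum_{c>s}p(c)\le\frac{4s\,2^{-\alpha}}{\alpha-1}\le s\,2^{-\alpha}. \tag{12}$$

Put $\theta:=2^{-\alpha/s}$ and $\Phi(c):=\theta^{-c}-1$. We claim that $M_j:=\theta^{f_j-j}\Phi(c_j)$ is a supermartingale. There are three cases.

- If $c_j=0$, then $M_{j+1}=M_j=0$.
- If $1\le c_j=c\le s$, then $1+c/s\ge2^{c/s}$, so $p(c)\le\theta^c$. Also $f_{j+1}=f_j$. The conditional mean of $\Phi(c_{j+1})$ is at most $\theta^c\Phi(c)+(1-\theta^c)\Phi(c-1)=\theta\Phi(c)$.
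- If $c_j=c>s$, a stall leaves $M_j$ unchanged. Otherwise $M_{j+1}\le M_j$, because $\Phi(c-1)\le\theta\Phi(c)$.

Since $M_0\le\theta^{-r}$, we obtain

$$\mathbb E\big[\theta^{f_j}\Phi(c_j)\big]\le\theta^{j-r}. \tag{13}$$

Set $b:=u-r\ge s/2$, $h:=\lceil b/2\rceil$ and $j:=u-h=r+\lfloor b/2\rfloor$. By (12) and Markov's inequality, $\Pr[f_j>b/4]\le8\cdot2^{-\alpha}$. By convexity, $\Phi(c)\ge c(1-\theta)/\theta$ for integers $c\ge0$. So (13) gives

$$\mathbb E\big[c_j\,\mathbf 1_{\{f_j\le b/4\}}\big]\le\frac{\theta^{\lfloor b/2\rfloor+1-b/4}}{1-\theta}\le\frac{\theta^{b/4}}{1-\theta}\le\frac{2^{-\alpha/8}}{1-\theta}.$$

Moreover, $h(1-\theta)\ge s(1-\theta)/4\ge(1-\theta^s)/4\ge1/8$.

Let $\gamma$ be the probability to be bounded. By exchangeability, each drawn column lies outside the span of the other $u-1$ columns with probability $\gamma$. So each draw lowers the codimension with probability at least $\gamma$, and

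$$\gamma\le\frac{\mathbb E[c_j-c_u]}h\le\frac{\mathbb E\min\{h,c_j\}}h\le8\cdot2^{-\alpha}+8\cdot2^{-\alpha/8}\le16\cdot2^{-\alpha/8}.\qquad∎$$

### 5.4. Proof of Theorem 1

The bound $\lceil\nu\rceil$ follows by letting each channel read $m$ coordinates directly.

For $i\in\Omega$ and $T\subseteq\Omega\setminus\{i\}$, call $r$ *bad* if $h_r(j)=h_r(i)$ for at least $\beta$ indices $j\in T$. We use the following property:

$$\text{for every } i \text{ and every } T\subseteq\Omega\setminus\{i\}\text{ with }|T|\le K,\text{ fewer than } d/4 \text{ values of } r \text{ are bad.} \tag{14}$$

*Correctness of Algorithm 1 under (14).* Fix $i$ and take $T=\Gamma\setminus\{i\}$. Let $r$ not be bad, let $\ell=(r,h_r(i))$, and let $\mathbf z$ equal $\mathbf x_\ell$ on $S_\ell$ and zero elsewhere. Then $\mathbf y_\ell=\mathbf A_\ell\mathbf z$, and $\mathbf z$ has at most $\beta-1$ nonzero entries outside $i$.

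If $\mathbf x_\ell(i)=0$, the local step finds $\mathbf z$, so $i\notin\Lambda_\ell$. Suppose instead that $\mathbf x_\ell(i)\ne0$ and $i\notin\Lambda_\ell$. Then the local step found a vector $\mathbf u$ with $\mathbf u(i)=0$. Now $\mathbf z-\mathbf u$ is a nonzero null vector supported on at most $2\beta-1\le m$ indices of $S_\ell$, which is impossible.

Thus $i\in\Lambda_\ell$ exactly when $\mathbf x_\ell(i)\ne0$. An index outside $\Gamma$ receives fewer than $d/4$ votes, and an index in $\Gamma$ receives more than $3d/4$. If the latter vanishes in at most $d/4$ channels, it still receives more than $d/2$, as stated in Remark 2.

*Random maps.* Take $q=\lceil240\kappa\rceil$ and $d=\lceil24\kappa\ln(en/K)\rceil$, and choose all values $h_r(i)$ independently and uniformly. It suffices to check (14) for $|T|=K$. A given $r$ is bad with probability at most

$$\binom K\beta q^{-\beta}\le\Big(\frac{eK}{\beta q}\Big)^\beta\le\Big(\frac e{120}\Big)^\beta\le(16e)^{-\beta}.$$

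So at least $d/4$ values are bad with probability at most

$$2^d(16e)^{-\beta d/4}\le e^{-\beta d/4}\le(en/K)^{-3K}.$$

There are at most $n\binom nK\le(en/K)^{2K}$ pairs $(i,T)$. A union bound gives the stated probability.

*Explicit maps.* We adapt the construction of Kautz and Singleton [8]; a related adaptation appears in [13]. Let

$$D:=\Big\lceil\frac{\ln(4\nu)}{\ln(4\kappa)}\Big\rceil,$$

and let $q$ be a power of two with $16\kappa D\le q<32\kappa D$. Divide $\Omega$ into at most $\lceil4\nu\rceil\le q^D$ groups, each of size at most $\lceil\beta/2\rceil$. Assign distinct polynomials of degree less than $D$ over $\mathbb F_q$ to the groups. For $r\in\mathbb F_q$, let $h_r(i)$ be the value at $r$ of the polynomial of the group of $i$. Thus $d=q$.

For a bad $r$, more than $\beta/2$ of the colliding indices lie outside the group of $i$. Each such index collides with $i$ for at most $D-1$ values of $r$. The number of bad values is therefore less than $2KD/\beta\le4\kappa D\le d/4$, and (14) holds. Finally, $L=q^2<(32\kappa D)^2$ and $D\le2\ln(4\nu)/\ln(4\kappa)$. ∎

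### 5.5. Proof of Theorem 2

Let $\{\mathbf A_\ell\}_{\ell\in\Pi}$ be $K$-identifying.

*Proof of (8).* Apply Lemma 2 with $E=\Omega$, $S=\Pi$ and $t=K-1$. If the set in (6) had at least $K+1$ elements, two of them, $i$ and $j$, would lie outside $T$. Neither would be exposed in $T\cup\{i,j\}$, contradicting Lemma 1(b). Hence

$$n\Big(\frac{K-m}{2K}\Big)^L\le K,$$

which is (8).

*Proof of (9).* We first dispose of most channels with a random set. We then follow the counting of private subsets in [10, 11], with Lemma 2 replacing the elementary covering step.

Let $t_0=\lfloor K/2\rfloor$. In any set of indices and any one channel, at most $m$ columns lie outside the span of the others, since such columns are independent. Choose a uniform $t_0$-set $T_0$ and a uniform $i\notin T_0$, and let

$$W_i:=\{\ell:\mathbf a_{\ell,i}\notin V_\ell(T_0)\}.$$

By symmetry, $\mathbb E|W_i|\le mL/(t_0+1)\le2L/\kappa$. Fix a set $T_0$ for which the mean over $i$ satisfies this bound. Call $i\notin T_0$ *light* if $|W_i|\le4L/\kappa$. By Markov's inequality, there are at least $(n-t_0)/2\ge3n/8$ light indices.

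Put $g:=\lfloor\kappa/8\rfloor$, $\xi:=4L/(\kappa g)$ and $u:=\lceil\xi\rceil$. Since $\kappa\ge8$, we have $\kappa/16\le g\le\kappa/8$. Hence

$$\frac{32L}{\kappa^2}\le\xi\le\frac{64L}{\kappa^2},\qquad 1\le u\le L. \tag{15}$$

For a $u$-set $S\subseteq\Pi$, call $i$ *$S$-private* if there is no $T\subseteq\Omega\setminus\{i\}$ with $|T|\le2m-1$ such that $\mathbf a_{\ell,i}\in V_\ell(T)$ for all $\ell\in S$. If such indices exist, apply Lemma 2 with $t=2m-1$ and with $E$ the set of all of them. The factor in (6) is $4^{-u}$, and every index counted in (6) must belong to $T$. So there are at most $(2m-1)4^u$ such indices.

Suppose that a light index $i$ is not $S$-private for any $S$. Since $|W_i|\le gu$, the set $W_i$ is contained in a union of $g$ sets of size $u$. Hence there is $T_i\subseteq\Omega\setminus\{i\}$ with $|T_i|\le g(2m-1)$ such that

$$\mathbf a_{\ell,i}\in V_\ell(T_0\cup T_i)\qquad\text{for every }\ell\in\Pi .$$

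If there were two such indices $i$ and $j$, neither would be exposed in $U=T_0\cup T_i\cup T_j\cup\{i,j\}$. Also

$$|U|\le K/2+2g(2m-1)+2\le K/2+4gm\le K,$$

which contradicts Lemma 1(b). So all but at most one of the light indices are private for some $S$. Therefore

$$\frac{3n}8\le1+\binom Lu(2m-1)4^u\le2m\binom Lu4^u,\qquad\text{and so}\qquad\nu\le6\binom Lu4^u .$$

If $u=1$, this gives $L\ge\nu/24$. If $u\ge2$, then (15) gives $u\le2\xi\le128L/\kappa^2$ and $L/u\le\kappa^2/32$. Thus

$$\nu\le6\Big(\frac{4eL}u\Big)^u\le6\Big(\frac e8\Big)^u\kappa^{2u}\le\kappa^{2u}.$$

Taking logarithms yields $\ln\nu\le256L(\ln\kappa)/\kappa^2$. ∎

### 5.6. Proof of Theorem 3

We pass to a subset on which no subspace is too popular. This is analogous to passing to a spread family in the work of Alweiss et al. on sunflowers [16].

Put $\sigma:=2K-m$ and $\alpha:=8\log_2(32\rho L)$. Suppose that (10) fails, that is, $n\ge2K\rho^{\alpha L}$. Choose $E\subseteq\Omega$ to maximize

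$$|E|\prod_{\ell\in\Pi}\big(2K-\dim V_\ell(E)\big)^\alpha. \tag{16}$$

Comparison with $\Omega$ gives $|E|(2K)^{\alpha L}\ge n\sigma^{\alpha L}$. Hence $|E|\ge2K$.

Fix $\ell$, and put $r=\dim V_\ell(E)$ and $s=2K-r\ge\sigma$. Take a subspace of $V_\ell(E)$ of codimension $c$, and let $E_1$ be the set of indices in $E$ whose columns lie in it. Replacing $E$ by $E_1$ multiplies the $\ell$th factor of the product in (16) by at least $(1+c/s)^\alpha$, and decreases no other factor of the product. By maximality, $|E_1|\le(1+c/s)^{-\alpha}|E|$.

Let $u:=2K-\lfloor\sigma/2\rfloor$. Then $K<u\le2K$, and $u\ge r+s/2$ in every channel. So Lemma 3 applies to every channel. In a uniform $u$-subset of $E$, the expected number of exposed indices is at most

$$uL\cdot16\cdot2^{-\alpha/8}\le\frac{32KL}{32\rho L}=\frac\sigma2 .$$

Some $u$-set therefore has at most $\lfloor\sigma/2\rfloor=2K-u$ exposed indices. By Lemma 1(a), the ensemble is not $K$-identifying. ∎

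### 5.7. Proof of Theorem 4

Let $1\le|I|\le K$. Vectors with support exactly $I$ are dense among those supported in $I$. So the hypothesis and continuity give

$$\max_{j\in\Omega}\sum_\ell|\langle\mathbf a_{\ell,j},\mathbf y_\ell\rangle|\le\max_{i\in I}\sum_\ell|\langle\mathbf a_{\ell,i},\mathbf y_\ell\rangle|\qquad\text{whenever }\mathbf y_\ell\in V_\ell(I)\text{ for all }\ell. \tag{17}$$

We test (17) with sign patterns, as in the theory of exact recovery conditions [4, 17].

*Step 1: minimal dependencies.* Fix $\ell$. Let $\mathbf v$ be a null vector of $\mathbf A_\ell$ whose support $J$ is minimal and has $|J|\ge2$. Then $|J|\le m+1\le2K$.

Let $I\subsetneq J$ with $1\le|I|\le K$. The columns indexed by $I$ are independent, so there is $\mathbf y_\ell\in V_\ell(I)$ with $\langle\mathbf a_{\ell,i},\mathbf y_\ell\rangle=\operatorname{sgn}\mathbf v(i)$ for $i\in I$. Set all other observations to zero. By (17), $|\langle\mathbf a_{\ell,j},\mathbf y_\ell\rangle|\le1$ for all $j$. Since $\langle\mathbf A_\ell\mathbf v,\mathbf y_\ell\rangle=0$, we get

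$$\|\mathbf v_I\|_1\le\|\mathbf v_{J\setminus I}\|_1. \tag{18}$$

Let $I$ index the $\lceil|J|/2\rceil$ entries of largest magnitude. Then (18) shows that $|J|$ is even and that all nonzero entries of $\mathbf v$ have equal magnitude. If $2<|J|<2K$, any $I$ of size $|J|/2+1\le K$ violates (18). Hence $|J|=2$ or $|J|=2K$.

*Step 2: each channel has few distinct columns.* Partition the indices of the nonzero columns of $\mathbf A_\ell$ into *classes*, with two indices in the same class when their columns agree up to sign. By Step 1, columns from different classes are not parallel, and any $m$ or fewer class representatives are independent.

Suppose that there are $m+2$ classes. Then $m+1=2K$, so $m\ge3$. By Step 1, two different $(m+1)$-subsets of these $m+2$ representatives support null vectors $\mathbf v$ and $\mathbf w$ with entries $\pm1$. Their supports share $m\ge3$ indices, so one of $\mathbf v\pm\mathbf w$ vanishes at two of the shared indices. That vector is a nonzero null vector on at most $m$ representatives, a contradiction. Thus each channel has at most $m+1$ classes.

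*Step 3: intersecting classes are nested.* Suppose that a class $Q_1$ of channel $\ell_1$ and a class $Q_2$ of channel $\ell_2$ admit indices

$$j\in Q_1\cap Q_2,\qquad i_1\in Q_1\setminus Q_2,\qquad i_2\in Q_2\setminus Q_1 .$$

Then $\ell_1\ne\ell_2$. Put $I=\{i_1,i_2\}$. In channel $\ell_1$, column $i_2$ is either zero or independent of column $i_1$. So some $\mathbf y_{\ell_1}\in V_{\ell_1}(I)$ has inner product $1$ with column $i_1$ and $0$ with column $i_2$. Choose $\mathbf y_{\ell_2}$ symmetrically, and set the other observations to zero. The sums in (17) equal $1$ for $i_1$ and $i_2$, and $2$ for $j$. This contradicts (17), because $K\ge2$.

*Step 4: counting.* By Step 3, each index either lies in no class or has a smallest class containing it. There are at most $(m+1)L$ classes in total.

If $n>(m+1)L+1$, then two indices $i\ne j$ have the same smallest class, or both lie in no class. In either case they belong to exactly the same classes, so $\mathbf a_{\ell,i}=\pm\mathbf a_{\ell,j}$ for every $\ell$. The supports $\{i\}$ and $\{j\}$ can then produce the same observations, and (4) cannot be correct for both. This proves (11). ∎
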